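# Verification Without an Expert in the Loop: A Square-Root Law for Chain-of-Thought Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned step-level verifier can turn a weak generator into a reliable one. Balcan, Blum, Fragkia, Li and Sharma showed that the rate $\epsilon_s$ of incorrect answers can be made far smaller than the rate $\epsilon_c$ of unnecessary abstentions, provided that an expert labels the generator's outputs throughout training. They also showed that cloning the expert from its logs cannot match this guarantee.

We show that the expert can be taken out of the loop, and we determine the price. For every verifier class and every interactive learner with error rates $(\epsilon_s,\sqrt{\epsilon_s\epsilon_c})$, there is a learner with error rates $(\epsilon_s,\epsilon_c)$ that uses only existing expert logs and unlabeled runs of the generator. It needs the same number of problems, up to logarithmic factors and an additive $1/\epsilon_s$. The square root is optimal.

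For classes that are learnable online with $k$ soundness mistakes and $M$ completeness mistakes, the minimax sample complexity is $\Theta(M/\epsilon_s)$ from logs alone, $\widetilde\Theta(k/\epsilon_s+M/\sqrt{\epsilon_s\epsilon_c})$ from logs and the generator, and $\Theta(k/\epsilon_s+M/\epsilon_c)$ with an interactive expert. We also show that, for every class, interactive amplification is essentially equivalent to classifying i.i.d. traces.

## 1 Introduction

A verifier that guides a generator changes the distribution on which it is evaluated. If it wrongly rejects a step, the generator tries something else, and the verifier may then accept an error of a kind that never appeared in its training data.

Balcan et al. [1] address this problem with online learning. If a verifier class is learnable with $k$ soundness mistakes and $M$ completeness mistakes, their procedure obtains error rates of about $k/m$ and $M/m$ from $m$ training problems. When $k\ll M$, harmful errors are thus much rarer than harmless ones. The procedure needs an expert who labels new outputs after every update. They give an example with $k=1$ in which behavior cloning has soundness error $\Omega(M/m)$ unless its completeness error is constant.

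Their training procedure interacts with two parties, the expert and the generator, and behavior cloning gives up both. These resources have very different costs. Running a model again is routine, while the expert who annotated a dataset may no longer be available. We ask which of the two is responsible for soundness.

### 1.1 Main Contributions

**Removing the expert from the loop.** Our main question is the following.

> *(a) Can a learner that never queries the expert be as sound as one that does, and at what cost in abstentions?*

We give a reduction that removes expert queries from any learner (Theorem 1). It assumes nothing about the generator and does not require finite Littlestone dimension. For mistake-bounded classes we obtain the following minimax rates (Theorem 2).

| Available during training | Number of problems |
|---|---|
| Expert logs | $\Theta(M/\epsilon_s)$ |
| Expert logs and the generator | $\widetilde\Theta\big(k/\epsilon_s+M/\sqrt{\epsilon_s\epsilon_c}\big)$ |
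| Interactive expert and the generator | $\Theta(k/\epsilon_s+M/\epsilon_c)$ |

In the high-stakes regime $\epsilon_s\le\epsilon_c k^2/M^2$, the last two rows agree up to a logarithmic factor. There, access to the generator accounts for essentially the whole advantage over cloning.

**Characterizing interactive amplification.** It is also natural to ask whether online learnability is the right condition.

> *(b) What determines the sample complexity when the expert is available?*

For every class, the answer is the complexity of classifying i.i.d. traces with the same two error rates (Theorem 3). Expert logs followed by a single batch of on-policy labels are nearly optimal.

**Imperfect verifier classes.** Suppose that the best sound verifier in the class disagrees with the expert on a $\kappa$ fraction of runs. An interactive learner can still drive $\epsilon_s$ to zero with $\epsilon_c=O(\kappa)$. Without expert queries, the best worst-case soundness is of order $\kappa^2/\epsilon_c$, however many logs are available (Theorem 4).

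### 1.2 Related Work

The closest work is [1]. The upper bound in the last row of the table is essentially theirs. Our lower bound in the first row adapts their hidden-step construction so that it also applies to systems that may abstain at any time. Their offline result, like the corresponding result in [2], requires a list of *all* correct traces for each training problem. We use one logged run per problem.

In imitation learning, DAgger [3] queries the expert on the learner's own states. Rajaraman et al. [4] compare offline, known-dynamics and interactive access. Foster et al. [5] and Viano et al. [6] study when interaction helps. These works measure one aggregate loss, whereas our results concern the ratio between two kinds of error.

Goldwasser et al. [7] use abstention and unlabeled data to handle arbitrary distribution shift, and also encounter square-root tradeoffs. Goel et al. [8] extend this approach to imitation under shifted dynamics, using $\widetilde O(\log|\Pi|/\epsilon^2)$ trajectories for a policy class $\Pi$. In our setting such rates would be worse than cloning. We exploit the fact that the shift caused by a learned verifier is rare and can be detected on the training problems. Hegazy et al. [9] use historical runs to calibrate when a generator–verifier loop may stop, a role similar to that of our final gate.

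Our proofs use several established techniques: weighted majority [10], biased votes for one-sided feedback as in apple tasting [11], experts that guess an online learner's mistakes [12], online-to-batch conversion [13], and sample compression by majority vote [14]. Coupling two runs until their first disagreement is standard in imitation learning.

### 1.3 Structure of the Paper

Section 2 defines the model and states the results. Section 3 develops the algorithm, Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 lists open questions.

## 2 Technical Overview

### 2.1 Formal Definition of the Model

**Traces and verifiers.** Problem statements and reasoning steps come from countable sets. A *trace* is a pair $z=(x,\tau_{1:\ell})$ consisting of a statement and $1\le\ell\le L$ steps. A verifier maps each trace to yes or no, judging its last step. The expert is a verifier $\mathcal O$. Except in Theorem 4, it belongs to a known class $H$. The label $y(z)$ is the length of the first prefix of $z$ that $\mathcal O$ rejects. If there is none, then $y(z)=\infty$ and $z$ is *correct*.

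**Generators.** We treat the generator and its search procedure as a single process $G$. Given a problem $x$ and a transcript $\theta$ of earlier submissions and verdicts, $G(x,\theta)$ is a distribution over three kinds of action:

- submit a trace whose proper prefixes have been accepted;
- stop and return an accepted trace;
- stop and return $\bot$, meaning "I don't know".

A run makes at most $Q\ge\max\{L,2\}$ submissions. Problems are drawn from a distribution $D$. They may carry side information that $G$ reads and verifiers ignore.

A *log* is a problem together with one run in which $\mathcal O$ gives the verdicts. Such a run returns a correct trace or $\bot$. Let $\beta$ be the probability that it returns $\bot$.

This model allows history dependence, several generators, and backtracking. The rejection sampler of [1], applied to an $(\alpha,\gamma)$-good set of generators, is a special case with $\beta\le1-\gamma+\delta$. Its $Q$ is polynomial in $L$, $1/\alpha$, $\log(1/\delta)$ and the number of generators.

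**The objective.** A learner outputs a *system*. On a fresh problem, the system may run $G$ on that problem with verdicts of its choice. It then outputs one of the returned traces or $\bot$. The learner *achieves* $(\epsilon_s,\epsilon_c)$ if, for every $D$, $G$ and $\mathcal O$,
$$\Pr[\text{the output is an incorrect trace}]\le\epsilon_s,\qquad \Pr[\text{the output is }\bot]\le\beta+\epsilon_c .$$
Both probabilities include the randomness of training.

**Forms of supervision.** We compare three kinds of learner, each using $m$ independent problems.

1. A *cloning* learner receives one log per problem.
2. An *offline* learner may also sample from $G(x,\theta)$ for any training problem $x$ and any $\theta$.
3. An *interactive* learner may also request $y(z)$ for any trace $z$ that $G$ submits.

Let $m_{\rm bc}\ge m_{\rm off}\ge m_{\rm int}$ be the least positive sample sizes with which these learners achieve given error rates for $H$.

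Our benchmark involves no generator. A *passive* learner receives labeled i.i.d. draws from an arbitrary distribution over traces and $\bot$. It outputs a *gate*, which passes or blocks each trace and always passes $\bot$. It achieves $(\epsilon_s,\epsilon_c)$ if a fresh draw is incorrect and passed with probability at most $\epsilon_s$, and correct and blocked with probability at most $\epsilon_c$. Let $m_{\rm iid}$ denote its sample complexity. By drawing all coins in advance, we may assume that the gate is a deterministic function of the sample and a random seed.

### 2.2 Main Results

Throughout, $0<\epsilon_s\le\epsilon_c\le1/16$ and $\bar\epsilon=\sqrt{\epsilon_s\epsilon_c}$.

**Theorem 1 (Removing the expert).** *For every class $H$, if $n=m_{\rm int}(\epsilon_s,\bar\epsilon)$, then*
$$m_{\rm off}(\epsilon_s,\epsilon_c)=O\Big(\big(n+1/\epsilon_s\big)\log^3(nQ/\epsilon_s)\Big).$$

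Call $H$ *$(k,M)$-learnable* if some deterministic online algorithm makes at most $k$ false acceptances and $M$ false rejections on every realizable sequence of traces whose proper prefixes are correct. By [1], this holds with $M=\text{SC-Ldim}(H,k)$.

**Theorem 2 (Minimax rates).** *Let $1\le k\le M$. Every $(k,M)$-learnable class satisfies*
$$m_{\rm bc}=O\Big(\frac M{\epsilon_s}\Big),\qquad m_{\rm off}=O\Big(\frac k{\epsilon_s}\log\frac{ML}{\epsilon_s}+\frac M{\sqrt{\epsilon_s\epsilon_c}}\Big),\qquad m_{\rm int}=O\Big(\frac k{\epsilon_s}+\frac M{\epsilon_c}\Big).$$
*If $\epsilon_s\le\epsilon_c/8$, then each bound, with the logarithm removed, is a lower bound up to a constant factor for some $(k,M)$-learnable class.*

Taking $M$ large shows that the geometric mean in Theorem 1 cannot be improved beyond logarithmic factors.

**Theorem 3 (Interactive amplification is passive verification).** *For every class $H$, we have $m_{\rm iid}(\epsilon_s,2\epsilon_c)\le m_{\rm int}(\epsilon_s,\epsilon_c)$. Conversely, if $n=m_{\rm iid}(\epsilon_s,\epsilon_c)$, then*
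$$m_{\rm int}(\epsilon_s,2\epsilon_c)=O\Big(\big(n+1/\epsilon_c\big)\log^2(nQ/\epsilon_c)\Big).$$
*This bound is attained using logs and one batch of at most $n$ label requests.*

For example, let $L=1$ and split the traces into two parts. On one part, each verifier rejects a single trace. On the other, identified with $\mathbb Q^p$, each verifier accepts an axis-parallel box. This class has infinite Littlestone dimension, so the guarantee of [1] does not apply.

A passive learner can block only known errors in the first part, and pass only the bounding box of correct examples in the second. By a leave-one-out argument, its error rates are at most $1/(n+1)$ and $2p/(n+1)$. Theorems 1 and 3 therefore give $m_{\rm off}=\widetilde O(1/\epsilon_s+p/\bar\epsilon)$.

For the last result, call a verifier *sound* if it rejects some prefix of every incorrect trace. The *deviation* $\operatorname{dev}(v)$ of a verifier $v$ is the probability that it disagrees with some verdict in a fresh log.

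**Theorem 4 (Imperfect classes).** *Let $H$ be finite. Consider all $D$, $G$ and $\mathcal O$ for which $H$ contains a sound verifier of deviation at most $\kappa$.*

*(a) If $\kappa\le\bar\epsilon/21$, an offline learner achieves $(\epsilon_s,\epsilon_c)$ with $O(\log(2|H|)/\epsilon_s)$ problems.*

*(b) An interactive learner does the same whenever $\kappa\le c_0\epsilon_c$, for an absolute constant $c_0>0$.*

*(c) If $\epsilon_s\le\epsilon_c/8$ and $\kappa\ge46\bar\epsilon$, there is a finite class for which no finite sample size suffices offline.*

**Algorithmic approach.** The system has two parts. A *guide*, cloned from the logs, gives verdicts to the generator. A *gate* then decides whether to release the returned trace. The generator never sees the gate, so changing the gate causes no distribution shift.

To train the gate, we replay each log until the guide first disagrees with it, and let the generator continue from there. We call the result a *suspect*. Its label is unknown, but every incorrect output is a suspect.

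**Proof overview.** Learning to block all suspects would cost as much as cloning, since suspects need not have any simple structure. We instead construct a small family of *advisers*, each of which guesses the labels of a few suspects. One adviser blocks almost all incorrect traces, although the data may never reveal which one.

A biased weighted vote competes with this unknown adviser. Suppose that suspects have probability $\eta$, and that the adviser blocks non-suspects with probability $\rho$. The vote then attains soundness error $O(\sigma)$ with $O(\rho\eta/\sigma)$ additional abstention. Setting $\sigma\approx\epsilon_s$ and $\rho\approx\eta\approx\bar\epsilon$ gives the square root.

## 3 Guides and Gates

### 3.1 Replaying a Log

Fix a guide $v$. We convert a log into a *record*, consisting of an output $z$ and a status. If $v$ agrees with every logged verdict, then $z$ is the logged output and the record is *clean*. Otherwise, we cut the log at the first disagreement, substitute the verdict of $v$, and continue running $G$ with $v$ to obtain $z$. This record is *suspect*.

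**Lemma 5.** *The output of a record is distributed as the output of $G$ run with $v$. A record is suspect with probability $\operatorname{dev}(v)$. A clean record holds a correct trace or $\bot$, and the probability that a record is clean and holds $\bot$ is at most $\beta$.*

*Proof.* Before the cut, the logged verdicts are those of $v$. Hence every action, before or after the cut, is drawn from $G(x,\theta)$ for the transcript $\theta$ carrying the verdicts of $v$. This proves the first claim. The second is the definition of deviation. The rest holds because a clean record contains the output of its log. ∎

### 3.2 Learning a Guide

**Lemma 6.** *A guide with $\mathbb E\operatorname{dev}(v)\le\eta\le1/2$ can be learned from $N$ logs in each of the following cases.*

*(a) $H$ is $(k,M)$-learnable and $N=\lceil(k+M)/\eta\rceil$.*

*(b) A passive learner achieves $(\epsilon_s,\epsilon)$ from $n$ examples, where $\epsilon_s\le\epsilon\le1/8$, and $N=O(u\log^2(uQ))$ for $u=(n\epsilon+1)/\eta$.*

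*Proof.* (a) Process the logs in order. Whenever the online algorithm's current verifier disagrees with a log, update it on the first disagreement. There are at most $k+M$ updates. Each log is independent of the verifier that faces it, so a uniformly chosen one of the $N$ verifiers has expected deviation at most $(k+M)/N$.

(b) View each $h\in H$ as a partial function, defined on the traces whose proper prefixes it accepts. Let $d$ be the VC dimension of this partial class.

We first show that $d\le16n\epsilon+1$. Suppose otherwise, and take $d$ shattered traces with uniformly random verdicts. Give $d-1$ of them mass $8\epsilon/(d-1)$ each, and give the remaining mass to the last. Each of the first $d-1$ is absent from the sample with probability more than $1/2$, and is then misclassified with probability $1/2$. The total error exceeds $2\epsilon\ge\epsilon_s+\epsilon$, a contradiction.

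We use the one-inclusion bound for partial classes [14, 15]: there is a deterministic rule whose expected error, after $t$ i.i.d. examples from any realizable distribution, is at most $d/(t+1)$. Take $t=3(d+1)$.

The logs contain at most $NQ$ labeled submissions, all in the domain of the partial function $\mathcal O$. By the minimax theorem, there is a distribution over $t$-tuples of these submissions under which the trained rule errs on each submission with probability at most $1/3$. By Hoeffding's inequality and a union bound, some majority of $O(\log(NQ))$ such rules agrees with all the logs. Let $v$ be this majority. If there are no submissions, use a fixed default verifier.

The verifier $v$ is described by $s=O((d+1)\log(NQ))$ pointers to submissions. A fixed list of pointers involves at most $s$ logs, and the other logs are independent of these. Therefore
$$\Pr[\operatorname{dev}(v)>w]\le2(NQ)^s e^{-w(N-s)}.$$
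For $N\ge2s$, integration gives $\mathbb E\operatorname{dev}(v)=O((d+1)\log^2(NQ)/N)$, which proves the claim. ∎

### 3.3 Learning a Gate Without Labels

We process $T$ fresh records in order, with the help of $K$ advisers. In each round, every adviser votes to pass or block the current output. Its vote may depend on that output and on earlier data, but not on the current status. All advisers pass $\bot$.

> **Algorithm 1.** Parameters: a threshold $\lambda>0$ and a penalty $c\in(0,1/2]$.
>
> Give each adviser weight $1$. For $t=1,\dots,T$:
>
> 1. Let $g_t$ be the gate that blocks an output when the advisers voting to block it hold at least a $\lambda$ fraction of the total weight.
> 2. If record $t$ is suspect and $g_t$ passes it, double the weights of the advisers that voted to block.
> 3. If record $t$ is clean and $g_t$ blocks it, multiply the weights of the advisers that voted to block by $1-c$.
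>
> Choose $t$ uniformly from $[T]$. Output the system that runs $G$ with the guide and applies $g_t$ to the result.

**Proposition 7.** *Suppose that $\mathbb E\operatorname{dev}(v)\le\eta$, that $0<\sigma\le\rho$, and that $\ln K\le\sigma T$. Suppose also that some adviser, possibly chosen in hindsight, passes $W$ incorrect traces and blocks $C$ clean records, where*
$$\mathbb EW\le2\sigma T,\qquad \mathbb EC\le\rho T.$$
*Then Algorithm 1 with $\lambda=\sigma/\eta$ and $c=\sigma/(2\rho)$ achieves $(7\sigma,\ 7\rho\eta/\sigma)$.*

*Proof.* Let $S$ be the number of suspect records, and let $F$ be the number of clean records that the gates block. Let $P$ be the number of suspect records that the gates pass and the chosen adviser votes to block.

An update in step 2 multiplies the total weight by at most $1+\lambda$. An update in step 3 multiplies it by at most $1-c\lambda$. The final total weight is therefore at most $Ke^{\lambda S-c\lambda F}$. The chosen adviser has final weight at least $2^P(1-c)^C\ge2^Pe^{-2cC}$. Comparing the two gives
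$$P\ln2+c\lambda F\le\ln K+\lambda S+2cC. \tag{1}$$
Since $\mathbb ES\le\eta T$, the right side has expectation at most $3\sigma T$. Hence
$$\mathbb EP\le5\sigma T,\qquad \mathbb EF\le\frac{3\sigma T}{c\lambda}=\frac{6\rho\eta T}{\sigma}.$$

Given the guide, record $t$ is independent of $g_t$. By Lemma 5, its output is distributed as that of a test run. The system's error rates thus equal the expected per-round rates.

Every incorrect trace is suspect, so the gates pass at most $P+W$ incorrect traces. The soundness error is therefore at most $7\sigma$. An abstention requires a suspect record, a clean record holding $\bot$, or a blocked clean record. Its probability is at most $\eta+\beta+6\rho\eta/\sigma\le\beta+7\rho\eta/\sigma$. ∎

The two update rates in (1) are deliberately different. Because the penalty $c$ is small, the adviser's many harmless mistakes contribute only $2cC$ to the bound on harmful ones.

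## 4 Upper Bounds

### 4.1 Interactive and Passive Learning

*Proof of Theorem 3.* Let $\mu$ be a distribution over traces and $\bot$. Form a problem by drawing $z\sim\mu$ and attaching it as side information to its statement. Let $G$ submit the prefixes of $z$ in order, return $\bot$ at the first rejection, and otherwise return $z$. If $z=\bot$, use any statement and let $G$ return $\bot$ immediately.

The labeled example $(z,y(z))$ answers every query that an interactive learner can make on this problem. We can therefore simulate the learner from a passive sample. Define a gate that passes $z$ exactly when the learned system outputs $z$.

Let $e_s\le\epsilon_s$ and $e_c$ be this gate's error rates. Here $\beta$ is the $\mu$-mass of $\bot$ and the incorrect traces, so the system abstains with probability $\beta-e_s+e_c$. It follows that $e_c\le\epsilon_c+\epsilon_s\le2\epsilon_c$.

For the converse, use Lemma 6(b) to learn a guide with $\eta=\epsilon_c$. Run it on $n$ fresh problems, request the labels of the returned traces, and train a gate with the passive learner. The soundness error is at most $\epsilon_s$. By Lemma 5, the guided run returns $\bot$ or an incorrect trace with probability at most $\beta+\eta$. The gate blocks a correct trace with probability at most $\epsilon_c$. The abstention probability is thus at most $\beta+2\epsilon_c$. ∎

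### 4.2 Removing the Expert from an Arbitrary Learner

A learner with small soundness error needs few incorrect examples in order to recognize most errors. We can therefore afford to guess those examples and their labels.

*Proof of Theorem 1.* By Theorem 3, a passive learner $A$ achieves $(\epsilon_s,2\bar\epsilon)$ from $n$ examples. Extend $A$ arbitrarily to samples that are not realizable. Set
$$\sigma=\epsilon_s/7,\qquad r=\lceil\log_2(1/\sigma)\rceil,\qquad \rho=4r\bar\epsilon,\qquad \eta=\bar\epsilon/(196r).$$
Then $\sigma\le\rho$ and $7\rho\eta/\sigma=\epsilon_c$.

Learn a guide of expected deviation at most $\eta$ by Lemma 6(b), and condition on it. Let $\mu$ be the distribution of a record's output. Let $\mu_0$ be the distribution obtained by replacing the output of every suspect record with $\bot$. We can sample from $\mu_0$, and every trace in its support is correct.

*Constructing the advisers.* Put
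$$q=8\epsilon_s\le1/2,\qquad s=\lceil8nq\rceil,\qquad n'=\lceil8s/\sigma\rceil.$$
For each of $r$ stages, independently draw a sequence of $n$ examples from $\mu_0$, a pool of $n'$ examples from $\mu$, a seed for $A$, and $n$ coins of bias $q$.

A *guess* for a stage is either "skip" or, if at most $s$ coins show heads, a choice of a pool element and a label in $[L]$ for each head. In the second case, we put these labeled elements in the head positions of the sequence, keep the other examples with their known labels, and run $A$ to obtain a gate. Skipping gives the gate that passes everything.

An adviser consists of one guess per stage. It blocks whenever one of its $r$ gates does. Each stage has at most $1+(n'L)^s$ guesses, so
$$\ln K\le rs\ln(2n'L).$$
This construction uses no expert queries.

*Finding a good adviser.* For the analysis, we choose the guesses one stage at a time. Let $E_i$ be the set of incorrect traces passed by all of the first $i$ gates, and let $\phi_i=\mu(E_i)$. If $\phi_{i-1}\le\sigma$, skip stage $i$. Otherwise, let $\nu=\mu(\cdot\mid E_{i-1})$. Fill the head positions with the successive pool elements that lie in $E_{i-1}$, together with their true labels.

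Imagine first that the pool is infinite and that any number of heads is allowed. The resulting sequence is then a correctly labeled i.i.d. sample from $(1-q)\mu_0+q\nu$. Conditionally on the earlier stages, the gate $g$ returned by $A$ satisfies
$$\mathbb E\,\nu(g\text{ passes})\le\frac{\epsilon_s}q=\frac18,\qquad \mathbb E\,\mu_0(g\text{ blocks})\le\frac{2\bar\epsilon}{1-q}\le4\bar\epsilon.$$

This gate comes from a valid guess unless there are more than $s$ heads, or the first $n'$ pool elements contain fewer than $s$ members of $E_{i-1}$. The expected number of heads is $nq\le s/8$. The expected waiting time for $s$ members is at most $s/\sigma\le n'/8$. By Markov's inequality, each exception has probability at most $1/8$. If either occurs, skip the stage.

It follows that, whenever $\phi_{i-1}>\sigma$, the conditional expectation of $\phi_i$ is at most $\frac38\phi_{i-1}$. Since $\phi_i$ is nonincreasing, induction gives $\mathbb E[\phi_i\mathbf 1\{\phi_i>\sigma\}]\le2^{-i}$. Hence $\mathbb E\phi_r\le2\sigma$. By a union bound over stages, this adviser blocks expected $\mu_0$-mass at most $4r\bar\epsilon=\rho$.

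*Combining the advisers.* Apply Proposition 7 with $T=\lceil rs\ln(2n'L)/\sigma\rceil$ fresh records. The resulting learner achieves $(\epsilon_s,\epsilon_c)$.

Both $n'$ and $s/\sigma$ are $O(n+1/\epsilon_s)$. The parameter $u$ in Lemma 6(b) is $O(r(n+1/\epsilon_s))$. The total number of logs is $N+r(n+n')+T$, which satisfies the stated bound. ∎

### 4.3 Mistake-Bounded Classes

*Proof of the upper bounds in Theorem 2.* For cloning, use the guide of Lemma 6(a) with $\eta=\epsilon_s$ and no gate. Lemma 5 gives the guarantee.

The online algorithm also defines a gate, which blocks a trace when the current verifier rejects one of its prefixes. Consider the following *ideal updates*:

- If the gate passes an incorrect trace, feed the algorithm the first faulty prefix with label no.
- If the gate blocks a correct trace, feed it the first rejected prefix with label yes.

Each example fed is correctly labeled, has correct proper prefixes, and is a mistake of the current verifier. There are therefore at most $k$ updates of the first kind and $M$ of the second. This remains true if some updates are omitted.

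An interactive learner takes a guide with $\eta=\epsilon_c/2$ and performs the ideal updates on $T$ fresh outputs. A uniformly chosen gate from this sequence has passive error rates at most $k/T$ and $M/T$. As in Section 4.1, $T=\lceil k/\epsilon_s+2M/\epsilon_c\rceil$ suffices.

An offline learner sets $\sigma=\epsilon_s/7$ and $\eta=\rho=\bar\epsilon/7$, and learns a guide by Lemma 6(a). It creates one adviser for each set $I\subseteq[T]\times[L]$ of at most $k$ pairs with distinct first coordinates. Thus $K\le(TL+1)^k$.

Adviser $I$ runs its own copy of the online algorithm, extended arbitrarily to histories that are not realizable, and votes with that copy's gate. After round $t$, if $(t,\ell)\in I$, it feeds its copy the length-$\ell$ prefix with label no, provided that this prefix exists. Otherwise, if it blocked a clean record, it performs an ideal update of the second kind.

Define $I$ inductively to contain $(t,y(z_t))$ whenever its own copy passes an incorrect trace $z_t$. This adviser makes only ideal updates, so $W=|I|\le k$ and $C\le M$. Proposition 7 applies once $k\ln(TL+1)\le\sigma T$ and $M\le\rho T$. Both conditions hold for some
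$$T=O\Big(\frac k{\epsilon_s}\log\frac{ML}{\epsilon_s}+\frac M{\bar\epsilon}\Big).$$
The guide uses another $O(M/\bar\epsilon)$ logs. ∎

For fixed $k$, this offline learner runs in polynomial time whenever the online algorithm does.

### 4.4 Imperfect Classes

*Proof of Theorem 4(a) and (b).* Let $h^\circ\in H$ be sound with deviation at most $\kappa$. Run randomized weighted majority over $H$ on $N$ logs, halving a verifier's weight whenever it disagrees with a log. Its expected loss is at most twice the loss of $h^\circ$ plus $2\ln|H|$ [10]. The verifier drawn in a uniformly random round is thus a guide with
$$\mathbb E\operatorname{dev}(v)\le2\kappa+2\ln|H|/N.$$
Let $N$ be a sufficiently large constant multiple of $\log(2|H|)/\epsilon_s$.

(a) Take $\sigma=\epsilon_s/7$, $\eta=\rho=\bar\epsilon/7$ and $T=N$. Use the members of $H$ as advisers, each blocking a trace when it rejects one of its prefixes. The adviser $h^\circ$ has $W=0$. It blocks a clean record only if it disagrees with the underlying log, so $\mathbb EC\le\kappa T\le\rho T$. Proposition 7 applies.

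(b) Request the labels of $N$ fresh outputs. Among the members of $H$ that pass no incorrect trace in this sample, choose one that blocks the fewest correct traces. The verifier $h^\circ$ is eligible, and it blocks a correct output with probability at most $\kappa+\operatorname{dev}(v)$. Multiplicative Chernoff bounds and a union bound over $H$ give expected gate error rates $O(\log(2|H|)/N)$ and $O(\kappa+\log(2|H|)/N)$. We conclude as in Section 4.1. ∎

## 5 Why the Square Root Is Necessary: Lower Bounds

Assume that $\epsilon_s\le\epsilon_c/8$. In each construction we draw the instance at random, and $\beta=0$. The hard problems have total mass $8\epsilon_c$, spread uniformly. The remaining mass lies on one problem for which $G$ submits a trace that every verifier accepts. Verdicts that we do not specify are the same for all verifiers.

The *view* consists of the training information, the learner's coins, the test problem, and everything that $G$ can reveal on that problem. We may also add further information to it. Call a view *risky* if every trace that $G$ can return on the test problem is incorrect with conditional probability at least $2\epsilon_s/\epsilon_c$.

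**Lemma 8.** *If the view is risky with probability at least $2\epsilon_c$, then the learner does not achieve $(\epsilon_s,\epsilon_c)$.*

*Proof.* If the system abstains with probability at most $\epsilon_c$, then it answers on a risky view with probability at least $\epsilon_c$. Its soundness error, averaged over instances, is then at least $2\epsilon_s$. ∎

### 5.1 A Common Construction

The hard problems are the cells of a grid $[R]\times[B]$ with $B\ge2$. Each row $i$ has an independent, uniformly random secret column $u_i$. On cell $(i,j)$, the generator first submits a one-step answer $\mathsf a$, which is correct exactly when $j=u_i$. If $\mathsf a$ is rejected, the generator tries a fallback trace $\mathsf b$. The fallback is correct whenever $j\ne u_i$. Its correctness when $j=u_i$ varies between constructions, and a log never reaches it in that case.

Suppose that
$$m\le RB/(64\epsilon_c). \tag{2}$$
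Then each cell is a training problem with probability at most $1/8$. Let $\mathcal E$ be the event that the test problem is a cell $(i,j)$ and that none of $(i,j)$, its cyclic successor in row $i$, and $(i,u_i)$ is a training problem. A union bound gives $\Pr[\mathcal E]\ge5\epsilon_c$.

The logs reveal which training cells are secret, so the view determines whether $\mathcal E$ holds. In each construction below, on $\mathcal E$ the view reveals nothing else about $u$. Thus $u_i$ is uniform over the unseen cells of row $i$, and
$$1/B\le\Pr[u_i=j\mid\text{view}]\le1/2. \tag{3}$$
In particular, $\mathsf a$ is incorrect with conditional probability at least $1/2$. To rule out (2) using Lemma 8, it remains only to check the risk of $\mathsf b$.

### 5.2 Proof of the Lower Bounds in Theorem 2

**Interactive learners.** Let $\mathsf b$ be a single step that is incorrect exactly when $j=u_i$. A label on a training cell only reveals whether that cell is secret.

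First take $R=k$ and $B=\lfloor\epsilon_c/(2\epsilon_s)\rfloor$. By (3), the views in $\mathcal E$ are risky, so $m_{\rm int}=\Omega(k/\epsilon_s)$. An online algorithm can predict as if $j\ne u_i$ until a mistake reveals $u_i$. It makes at most $k\le M$ mistakes in total.

Next take $R=M$ and $B=2$. The views in $\mathcal E$ are again risky, so $m_{\rm int}=\Omega(M/\epsilon_c)$. This class is $(0,M)$-learnable, by rejecting both answers in a row until its first label is known.

The larger of these two bounds is at least half their sum. Both also apply to offline learners.

**Offline learners.** Take $R=\lceil M/2\rceil$ and $B=\lfloor\sqrt{\epsilon_c/(2\epsilon_s)}\rfloor$. Draw one more independent uniform column $J$. Let $\mathsf b$ be a single step that is incorrect exactly when $j=u_i=J$.

This class is $(1,M)$-learnable. Reject $\mathsf a$ unless it is known to be correct, which costs at most $R$ false rejections. Accept $\mathsf b$ until the first false acceptance, which reveals $J$. Afterwards, reject $\mathsf b$ in column $J$ unless it is known to be correct. This costs at most $R-1$ further false rejections, and $2R-1\le M$.

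Neither the generator nor the logs depend on $J$. By (3), on $\mathcal E$ the fallback is incorrect with conditional probability at least $1/B^2\ge2\epsilon_s/\epsilon_c$. Hence
$$m_{\rm off}>\frac{RB}{64\epsilon_c}=\Omega\Big(\frac M{\sqrt{\epsilon_s\epsilon_c}}\Big).$$
This holds even if the learner knows $D$ and $G$ exactly.

**Cloning learners.** Take $R=M$ and $B=\lfloor\epsilon_c/(2\epsilon_s)\rfloor$. Number the cells $1,\dots,RB$, and draw a uniform permutation $\pi$ of the tokens $\{0,\dots,RB\}$. On cell number $t$, the fallback is the token $\pi(t)$ if the cell is not secret, and $\pi(0)$ if it is. The only incorrect token is $\pi(0)$.

This class is $(1,M)$-learnable: reject $\mathsf a$ unless it is known to be correct, and accept every token not known to be incorrect.

No log contains $\pi(0)$. On $\mathcal E$, for every $u$ consistent with the logs, the test token is uniform over the tokens absent from the logs. It therefore reveals nothing about $u$, and (3) holds. The fallback is incorrect with conditional probability at least $1/B$, so $m_{\rm bc}=\Omega(M/\epsilon_s)$. ∎

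*Proof of Theorem 4(c).* Use the offline construction, with the same $B$ and an arbitrary number $R$ of rows. Let $H=\{h_1,\dots,h_B\}$ be defined on $\mathbb N\times[B]$, where $h_J$ rejects every $\mathsf a$ and rejects $\mathsf b$ exactly in column $J$.

The verifier $h_J$ is sound. It disagrees with a log only if $j=u_i$ or $j=J$, so its deviation is at most $16\epsilon_c/B\le46\bar\epsilon$. The class does not depend on $R$, and every sample size satisfies (2) for sufficiently large $R$. ∎

### 5.3 The Roles of the Horizon and of Rejected Steps

The interactive bound in Theorem 2 does not depend on $L$. The offline bound must depend on it.

**Proposition 9.** *For $1\le k\le M$, some $(k,M)$-learnable class has*
$$m_{\rm off}=\Omega\Big(\frac1{\epsilon_s}\min\Big\{M,\ \frac{k\log L}{\log(\epsilon_c/\epsilon_s)}\Big\}\Big).$$

*Proof.* Let $B=\lfloor\epsilon_c/(2\epsilon_s)\rfloor$ and $t=\min\{\lfloor M/k\rfloor,\,1+\lfloor\log_BL\rfloor\}$. Use $R=kt$ rows, divided into $k$ groups of $t$.

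For each group and each assignment $w\in[B]^t$ of columns to its rows, introduce a step. This step is incorrect exactly when $w$ agrees with $u$ on the whole group. On cell $(i,j)$, the fallback lists the $B^{t-1}\le L$ steps of its group that have $w_i=j$. It is therefore incorrect exactly when $j=u_i$.

An online algorithm can accept these steps until it finds the incorrect one in each group, and reject $\mathsf a$ unless it is known to be correct. The class is thus $(k,kt)$-learnable. The generator does not depend on $u$, and a log only reveals whether its cell is secret. By (3) and Lemma 8, $m_{\rm off}>ktB/(64\epsilon_c)$. ∎

The offline learner also needs the logs to include the steps that the expert rejected.

**Proposition 10.** *For $M\ge8$, there is a $(1,M)$-learnable class for which a learner that sees only the problem and returned trace of each log needs $\Omega(M/\epsilon_s)$ problems, even if it knows $D$ and $G$.*

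*Proof.* Let $B=\lfloor\epsilon_c/(4\epsilon_s)\rfloor$. The hard problems are the pairs $(\xi,j)\in\mathbb F_2^M\times[B]$. Draw $w\in\mathbb F_2^M$ and $J\in[B]$ uniformly. The generator submits a uniform bit, and then the other bit if the first is rejected. In column $J$, only the bit $\langle w,\xi\rangle$ is correct. In the other columns, both bits are correct.

An online algorithm accepts everything until its first mistake reveals $J$. In that column, it then accepts only the bits implied by earlier labels. Each false rejection supplies a new independent linear equation for $w$, so the class is $(1,M)$-learnable.

Call a column *free* if its list of training vectors is linearly independent. Add to the view whether column $J$ is free. If it is, all observed bits on hard problems are independent and uniform, whichever free column $J$ is. Thus $J$ is uniform over the free columns.

Suppose also that the test vector and the training vectors of its column are jointly linearly independent. Then each bit is incorrect with conditional probability at least $1/(2B)$, so the view is risky.

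Let $m\le MB/(128\epsilon_c)$. By Markov's inequality, a given column has more than $M/2$ training vectors with probability at most $1/8$. A list of at most $M/2+1$ uniform vectors is linearly dependent with probability at most $2^{1-M/2}\le1/8$. Given a hard test problem, both independence conditions therefore hold with probability at least $1/2$. The view is risky with probability at least $4\epsilon_c$, and Lemma 8 applies. ∎

## 6 Conclusions and Future Research

Expert logs and access to the generator suffice to recover the soundness of interactive training. The cost is that the learner must pay for completeness error $\sqrt{\epsilon_s\epsilon_c}$ in order to guarantee $\epsilon_c$. This cost is unavoidable in the worst case. For a fixed mistake-bounded class and fixed $\epsilon_c$, it becomes a lower-order term in our bound as $\epsilon_s\to0$. If either the generator or the logged rejections are withheld, the worst-case advantage over cloning disappears.

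**Open questions.** Theorem 3 characterizes interactive learning for each class, whereas our offline bounds are tight only in the worst case over classes. A characterization of $m_{\rm off}$ for each class remains open. Our offline learner enumerates $(TL+1)^k$ advisers, and we do not know whether the same rate is attainable in time polynomial in $k$. Finally, we assume that the logs come from the generator that will be deployed. It would be useful to know how the square-root law changes when they come from an earlier model.
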